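# Finite sequential convexification for a class of mixed-integer sets with many integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the solution set of a rational system $Ax\ge b$ in which $k$ variables must be integer, where $A$ is totally unimodular and has at most two nonzero entries per row. For $k=1$, Di Summa described $\operatorname{conv}(X)$ by one round of cycle inequalities. We prove that, for every $k$, a linear description of $\operatorname{conv}(X)$ in the original variables is obtained after $O(k^3\log k)$ prescribed steps. Each step adds an explicit family of inequalities, which convexifies with respect to one integer variable or the sum or difference of two. The number of steps depends neither on $b$ nor on the number of continuous variables, and no boundedness is assumed. In particular, the split rank is $O(k^3\log k)$. For $k=2$ we show that two rounds suffice for every totally unimodular matrix.

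**Keywords:** mixed-integer programming, sequential convexification, split rank, dual network sets.

## 1 Introduction

Conforti, Di Summa, Eisenbrand and Wolsey [4] introduced the class $\mathcal X$ of sets
$$X=\{x\in\mathbb R^n: Ax\ge b,\ x_i\in\mathbb Z\ \text{for } i\in I\},$$
where $A$ is totally unimodular with at most two nonzero entries in each row. The class contains the mixing set [12] and several other relaxations of lot-sizing problems. They gave an extended formulation of $\operatorname{conv}(X)$, whose size may be exponential in the encoding length of $b$.

Descriptions in the original variables were found for half-integral $b$ [5], for certain constraint graphs [6, 12], and, by Di Summa [11], for all sets in $\mathcal X$ with $|I|=1$. More recently, Yu and Küçükyavuz [17] recovered the hulls of two mixing sets through discrete convexity. Zambelli [18] proved that linear optimization over any set in $\mathcal X$ is strongly polynomial, by showing that the value function of the integer variables is L-convex.

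Di Summa's theorem says that, when $k:=|I|$ equals one, a single round of cuts indexed by the cycles of a graph gives the convex hull. For larger $k$ one round is not enough. Dey [10] showed that mixing sets can have split rank at least $\lceil\log_2(k+1)\rceil$, while Dash and Günlük [8] proved the upper bound $k$ for those sets.

It is not evident that any finite number of rounds suffices throughout $\mathcal X$. Balas's sequential convexification theorem [2] applies to binary variables, but for general integer variables the analogous procedure may converge only in the limit [16]. Even with all split cuts, two integer variables and one continuous variable can give infinite rank [7]; see [9] for a characterization of this phenomenon. The recent general bounds of Bhardwaj and Narayanan [3] concern pure-integer polyhedra and depend on the encoding length.

We extend Di Summa's theorem in two directions. First, for every $X\in\mathcal X$ with rational data, a fixed sequence of $O(k^3\log k)$ one-dimensional convexifications gives $\operatorname{conv}(X)$ exactly. We know of no earlier finite bound on the split rank for the whole class. Second, for $k\le2$ we remove the restriction on the number of nonzero entries. Our descriptions are recursive: we do not list the facets in closed form, and we do not claim that the number of inequalities is polynomial.

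Section 2 states the results and Section 3 proves them. Throughout, $b$ is rational and $k\ge1$.

## 2 The convex hull

Write $P=\{x:Ax\ge b\}$ and let $X\in\mathcal X$. By [13] (see also [4]), we may change the signs of some variables so that, with $x_0:=0$, the system reads
$$x_i-x_j\ge b_{ij},\qquad (i,j)\in E, \tag{1}$$
for a directed graph $\mathcal G$ on $V=\{0,\dots,n\}$. Put $K=I\cup\{0\}$ and $q=|K|=k+1$.

We now define the basic step. Let $Bx\ge d$ be any rational system, and let $\pi\ne0$ be an integer row vector supported on $I$. A *basic representation* of $\pi$ is a row vector $y$ with $yB=\pi$ such that the rows of $B$ in the support of $y$ are linearly independent. There are finitely many of these. The *step along $\pi$* adds to the system the inequality
$$y^+(Bx-d)\ \ge\ \bigl(\lceil yd\rceil-yd\bigr)\bigl(\pi x-\lfloor yd\rfloor\bigr) \tag{2}$$
for every basic representation $y$ with $yd\notin\mathbb Z$. Here $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, componentwise for vectors.

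A *sweep* consists of $\binom q2$ consecutive steps, one along $x_i-x_j$ for each pair $\{i,j\}\subseteq K$, in any order. Each step is applied to the system produced by the previous one.

**Theorem 1.** *Let $X\in\mathcal X$ have $k$ integer variables and be written in the form (1). The system obtained from (1) after*
$$r(k)=2k+\lceil 21(k+1)\ln(k+1)\rceil$$
*sweeps describes $\operatorname{conv}(X)$. In particular, the split rank of $P$ with respect to $I$ is at most $\binom{k+1}2r(k)=O(k^3\log k)$.*

Suppose that $I=\{n\}$. A sweep is then a single step, and repeating it does not change the polyhedron (Lemma 3). The basic representations are the signed incidence vectors of the undirected paths from $n$ to $0$ in $\mathcal G$. When $n$ and $0$ are identified, these paths become cycles, and (2) gives the inequalities of [11]. Cycles with two arcs must be admitted here, as the system $x_1\ge0$, $x_1-x_2\ge\frac12$ with $I=\{2\}$ shows.

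None of the directions in a sweep can be omitted. If $P=\{x:x_i-x_j=\frac12\}$ with $i,j\in K$, then $X$ is empty, while a step along any direction not parallel to $x_i-x_j$ leaves $P$ unchanged. Thus any sequence of steps that works for all systems (1) with the given $I$ has length at least $\binom{k+1}2$. The sequence in Theorem 1 is within a factor $O(k\log k)$ of this bound.

In the second result, the rows of $A$ may have any number of nonzero entries.

**Theorem 2.** *Let $A$ be any totally unimodular matrix, and let $X=\{x\in P:x_1,x_2\in\mathbb Z\}$. Add to $Ax\ge b$ the inequalities (2) of this system for the three forms $x_1$, $x_1+x_2$ and $x_1-x_2$, and then perform one step along $x_2$. The resulting system describes $\operatorname{conv}(X)$. In particular, the split rank is at most two.*

The bound two is attained by mixing sets [8, 10]. The case of one integer variable is covered by Lemma 3 below. We make no claim about general totally unimodular matrices with three or more integer variables.

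## 3 Proof of the results

### 3.1 A single step

The inequalities (2) are mixed-integer rounding cuts. The next lemma is a form of the known fact that split cuts come from basic relaxations [1]. We include a proof for completeness.

**Lemma 3.** *Let $S=\{x:Bx\ge d\}$. The inequalities (2) are split cuts for $S$, and the step along $\pi$ produces a description of $\operatorname{conv}\{x\in S:\pi x\in\mathbb Z\}$.*

*Proof.* On $S$ we have $y^+(Bx-d)\ge\max\{0,\pi x-yd\}$. This implies (2) both when $\pi x\le\lfloor yd\rfloor$ and when $\pi x\ge\lceil yd\rceil$.

Conversely, let $\bar x\in S$ satisfy all the inequalities (2), with $\pi\bar x=\alpha+\theta$, $\alpha\in\mathbb Z$ and $0<\theta<1$. Put $\bar s=B\bar x-d$ and consider
$$\max\{\pi w:\ \theta d\le Bw\le\theta d+\bar s\}.$$
The point $\theta\bar x$ is feasible and has value less than $\theta(\alpha+1)$. If the maximum is finite, then by duality it equals $\theta\,yd+y^+\bar s$ for some basic representation $y$. We claim that
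$$y^+\bar s\ge\theta(\alpha+1-yd).$$
This is trivial if $yd\ge\alpha+1$. It follows from $y^+\bar s\ge\pi\bar x-yd$ if $yd\le\alpha$, and it is (2) otherwise.

Hence some feasible $w$ has $\pi w=\theta(\alpha+1)$. The points $w/\theta$ and $(\bar x-w)/(1-\theta)$ belong to $S$, their $\pi$-values are $\alpha+1$ and $\alpha$, and $\bar x$ is a convex combination of them. □

*Proof of Theorem 2.* Let $P'$ be the polyhedron obtained after the first round; it contains $X$. Fix $\alpha\in\mathbb Z$. The section $P\cap\{x_2=\alpha\}$ is described by $A'x'\ge b-\alpha a_2$, where $a_2$ is the second column of $A$ and $A'$ consists of the other columns.

Let $y$ be a basic representation of $x_1$ for this system, with support $Y$. Choose a nonsingular submatrix $A'_{YJ}$. Since $y\neq0$, the set $J$ contains the first column, and $y_Y$ is the corresponding row of $(A'_{YJ})^{-1}$. By Cramer's rule and total unimodularity, $t:=ya_2\in\{0,\pm1\}$. Thus $y$ is a basic representation of $x_1+tx_2$ for $Ax\ge b$. Since $t\alpha$ is an integer, the inequalities (2) given by $y$ for the two systems coincide on $x_2=\alpha$.

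By Lemma 3, $P'\cap\{x_2=\alpha\}\subseteq\operatorname{conv}(X)$. Therefore $\operatorname{conv}\{x\in P':x_2\in\mathbb Z\}=\operatorname{conv}(X)$, and a second use of Lemma 3 completes the proof. □

### 3.2 Reduction to a convex function

We turn to Theorem 1, and may assume that $P\ne\emptyset$. If $X\neq\emptyset$, then $\operatorname{conv}(X)$ is a rational polyhedron with the same recession cone as $P$ [14]. In this case let $cx\ge\gamma$ be any rational inequality valid for $X$. If $X=\emptyset$, take $c=0$ and $\gamma=1$. In both cases $cx$ is bounded below on $P$. It suffices to prove that $cx\ge\gamma$ holds after $r(k)$ sweeps.

For $z\in\mathbb R^K$ and an ordered pair $e=(i,j)$ of distinct elements of $K$, we call $z(e)=z_i-z_j$ a *difference*. We write $\operatorname{osc}(z)=\max_i z_i-\min_i z_i$, and $\mathbf 1_U$ for the incidence vector of a set $U$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum.

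A *contraction* is a nondecreasing 1-Lipschitz map $\varphi:\mathbb R\to\mathbb R$, applied to vectors componentwise. We use two elementary facts.

**(F1)** If $\varphi$ is a contraction, each difference of $u+\varphi(v-u)$ lies between the corresponding differences of $u$ and $v$. In particular, let $M$ be defined by bounds on differences, let $p,u\in M$, and let $e=(i,j)$. Then some $u'\in M$ satisfies
$$u'(e)=u(e),\qquad \operatorname{osc}(u'-p)=|u(e)-p(e)|.$$
To see this, take $u'=p+\varphi(u-p)$, where $\varphi$ is the projection onto the interval between $u_i-p_i$ and $u_j-p_j$. This $u'$ is integral if $p$ and $u$ are.

**(F2)** If $\psi$ is nondecreasing and $\psi(t+1)=\psi(t)+1$, then $\psi(z)$ satisfies every integer bound on a difference that $z$ satisfies. This applies to $\lfloor z+\theta\mathbf 1\rfloor$, whose mean is $z$ when $\theta$ is uniform in $[0,1)$.

The function in the next lemma is a penalized version of the value function used by Zambelli [18]. Property (i) is a form of L-convexity [15].

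**Lemma 4.** *There is a convex function $h:\mathbb R^K\to\mathbb R$ with the following properties.*

1. *(i) $h(z+t\mathbf 1)=h(z)$ for all real $t$, and for every contraction $\varphi$,*
$$h\bigl(u+\varphi(v-u)\bigr)+h\bigl(v-\varphi(v-u)\bigr)\le h(u)+h(v). \tag{3}$$
*In particular, $h(u\vee v)+h(u\wedge v)\le h(u)+h(v)$.*
2. *(ii) The values of $h$ on $\mathbb Z^K$ are nonnegative multiples of a fixed positive rational.*
3. *(iii) For each $z$ there is an affine function $\ell$ with $\ell(z)=h(z)$ such that, for each $p$, we have $h\ge\ell+\sum_\nu g_\nu$ with equality at $p$. Here the $g_\nu$ are finitely many nonnegative convex functions, each depending on a single difference.*
4. *(iv) $h(x_K)\le cx-\gamma$ for all $x\in P$.*

*Proof.* Let $\tilde P\subseteq\mathbb R^V$ be defined by (1) with $x_0$ free, and let $\tilde A$ be its constraint matrix. Extend $c$ by $c_0=-\sum_{i\geq1}c_i$. For a large integer $W$, set
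$$h(z)=\min\{cx-\gamma+W\|x_K-z\|_1:\ x\in\tilde P\}.$$
This is a finite maximum of rational affine functions. It is invariant along $\mathbf 1$ and satisfies (iv).

To prove (3), let $x$ and $x'$ be optimal for $u$ and $v$, and apply the operation in (3) to the vectors $(x,u)$ and $(x',v)$. Their sum is preserved. By (F1), the constraints remain satisfied and the total penalty does not increase. The choice $\varphi(t)=t^+$ gives submodularity.

For (ii), let $D$ be the projection of $\tilde P$ on $\mathbb R^K$. The function $h_\infty(z)=\min\{cx-\gamma:x\in\tilde P,\ x_K=z\}$ is Lipschitz and bounded below on $D$, and nonnegative on $D\cap\mathbb Z^K$. For large $W$ we therefore have $h=h_\infty$ on $D$. Since $D$ is a rational polyhedron, the distances from $D$ of the integer points outside it are bounded away from zero. So for large $W$ we have $h\ge0$ at those points too.

For (iii), duality gives
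$$h(u)=\max\{\xi b-\gamma+\zeta u:\ \xi\ge0,\ \zeta\in[-W,W]^K,\ \xi\tilde A+\zeta=c\},$$
where $\zeta$ is extended by zero outside $K$. The feasible solutions are flows in the graph obtained from $\mathcal G$ by adding a node $*$ and the arcs $(i,*)$ for $i\in K$.

Let $\ell(u)$ be the objective value of a fixed flow that is optimal for $z$. The difference between a flow optimal for $p$ and this flow is a circulation. Decompose it into cycles that agree with it in sign. Adding any subfamily of these cycles to the fixed flow gives a feasible flow. Each cycle uses either zero or two arcs at $*$, so its contribution $\ell_\nu(u)$ to the objective is an affine function of one difference. Hence $h\ge\ell+\sum_\nu\ell_\nu^+$. Equality holds at $p$, because $h(p)=\ell(p)+\sum_\nu\ell_\nu(p)$. □

Let $\bar x$ satisfy the system obtained after $r(k)$ sweeps, and put $L=\binom q2r(k)$. By Lemma 3, $\bar x$ is a finite convex combination of points that satisfy the previous system and have the last chosen difference integer. Each of those points can be decomposed in the same way, and so on until we reach $P$.

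We regard the resulting tree of convex combinations as a finitely supported martingale, and denote its $K$-coordinates by $Z_0,\dots,Z_L$. The times $1,\dots,L$ fall into $r(k)$ consecutive *blocks*. In each block, each difference is integer at a prescribed time. By (iv), $c\bar x-\gamma\ge\mathbb E\,h(Z_L)$. It therefore suffices to prove
$$\mathbb E\,h(Z_L)\ge0. \tag{4}$$

From now on we use only (i)–(iii). By (ii), $h$ attains its minimum on $\mathbb Z^K$, and by (i) it does so at a point whose $0$-th coordinate is zero. After translating by this point and subtracting the minimum, we may assume that $h(0)=0$.

We repeatedly use Jensen's inequality in the following form. If an event $G$ is determined by time $t\le t'$ and $g$ is convex, then
$$\mathbb E[1_G\,g(Z_t)]\le\mathbb E[1_G\,g(Z_{t'})],$$
with equality for affine $g$.

The proof of (4) has two parts. The first $2k$ blocks give $\mathbb Eh\ge-q^{O(1)}\mathbb E\Phi$ for a nonnegative convex function $\Phi$ that lies below $h$ on $\mathbb Z^K$. Each later block closes a fraction $1/q$ of the gap between $h$ and $\Phi$. We begin with the second part.

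### 3.3 The gain from one block

**Lemma 5.** *Let $\Phi$ be convex with $\Phi\le h$ on $\mathbb Z^K$, and let $t+1,\dots,t'$ be a block. Then*
$$\mathbb E\,h(Z_{t'})\ge\Bigl(1-\frac1q\Bigr)\mathbb E\,h(Z_t)+\frac1q\,\mathbb E\,\Phi(Z_t).$$

*Proof.* Condition on the history up to time $t$, and put $z=Z_t$. Since $z_0=0$, the vector $\lfloor z+\theta\mathbf 1\rfloor$ of (F2) takes at most $q$ values $p$. Let $\lambda_p$ be their probabilities. Then $z=\sum_p\lambda_pp$, and $p(e)\in\{\lfloor z(e)\rfloor,\lceil z(e)\rceil\}$ for every $e$.

Let $g$ be a nonnegative convex function of a difference $u(e)$. At some time in the block this difference is an integer random variable with mean $z(e)$. Apply Jensen's inequality to $g$, and then to the piecewise linear interpolant of $g$ at the integers. For each $p$ this gives
$$\mathbb E\,g(Z_{t'})\ge\sum_{p'}\lambda_{p'}g(p')\ge\lambda_pg(p).$$
By (iii), it follows that $\mathbb E\,h(Z_{t'})\ge h(z)+\lambda_p\bigl(h(p)-\ell(p)\bigr)$ for every $p$. The numbers $\lambda_p(h(p)-\ell(p))$ are nonnegative, and their sum is at least $\Phi(z)-h(z)$. Hence the largest of them is at least $(\Phi(z)-h(z))/q$. □

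### 3.4 Wide faces

For an ordered pair $e$ and an integer $\alpha$, define
$$m_e(\alpha)=\min\{h(p):p\in\mathbb Z^K,\ p(e)\ge\alpha\}.$$
This function is nondecreasing and vanishes for $\alpha\le0$. Put $R=k+3\le 2q$ and
$$\Phi(z)=\max_{e}\ \max_{1\le\alpha\le R}\ \frac{m_e(\alpha)}{\alpha}\,\bigl(z(e)-\alpha+1\bigr)^+ .$$
The function $\Phi$ is convex and nonnegative.

**Lemma 6.** *For every $p\in\mathbb Z^K$, we have $\Phi(p)\le h(p)\le\sum_e m_e(p(e))$.*

*Proof.* Let $e=(i,j)$ and $\alpha,\beta\ge0$. Choose $u$ attaining $m_e(\alpha+\beta)$, with $u_j=0$. Submodularity for $u$ and $\alpha\mathbf 1$ gives $m_e(\alpha+\beta)\ge m_e(\alpha)+m_e(\beta)$. Hence, if $p(e)\ge\alpha\ge1$,
$$h(p)\ge\Bigl\lfloor \frac{p(e)}\alpha\Bigr\rfloor m_e(\alpha)\ge\frac{p(e)-\alpha+1}{\alpha}\,m_e(\alpha).$$
This proves the first inequality.

For each $e=(i,j)$, choose $u^{ij}$ attaining $m_e(p(e))$, translated along $\mathbf 1$ so that $u^{ij}_i=p_i$. Then $u^{ij}_j\le p_j$, and so $p=\bigvee_i\bigwedge_{j\ne i}u^{ij}$. On $\mathbb Z^K$ the function $h$ is nonnegative and submodular, so it is subadditive with respect to both $\vee$ and $\wedge$. The second inequality follows. □

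Let $0=\Gamma_0<\Gamma_1<\dots<\Gamma_J$ be the distinct values of $m_e(\alpha)$, taken over all $e$ and $0\le\alpha\le R$. Then $J\le q^2R\le2q^3$.

Fix a *level* $l\in\{0,\dots,J\}$, and let $\mathcal A$ be the set of ordered pairs $e$ with $m_e(R)>\Gamma_l$. For $e\in\mathcal A$, put
$$d_e=\max\{\alpha:m_e(\alpha)\le\Gamma_l\},\qquad \kappa_e=m_e(d_e+1),\qquad s_e(z)=d_e-z(e).$$
Then $0\le d_e<R$, and
$$\kappa_e\ge\Gamma_{l+1},\qquad \kappa_e\,s_e(z)^-\le R\,\Phi(z). \tag{5}$$
The polyhedron $Q=\{z:s_e(z)\ge0\text{ for } e\in\mathcal A\}$ contains $0$.

For a nonempty face $M$ of $Q$, possibly $Q$ itself, let $\mathcal A(M)$ be the set of $e\in\mathcal A$ such that $s_e=0$ on $M$. The *classes* of $M$ are the connected components of the undirected graph $(K,\mathcal A(M))$. A difference within a class is constant on $M$. A difference between two classes ranges over a nondegenerate interval with integer or infinite ends.

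We call $M$ *wide* if no difference has a range of length exactly one on $M$. Put $\Lambda=5q^5$.

**Lemma 7.** *If $M$ is wide and contains an integer point $p$ with $\operatorname{osc}(p)\le k$, then for all $z\in\mathbb R^K$,*
$$-h(z)\le\Lambda\Gamma_l+\Lambda\sum_{e\in\mathcal A(M)}\kappa_e|s_e(z)|.$$

*Proof.* Let $\varepsilon=q^2\Gamma_l$. Let $F=p+\operatorname{span}\{\mathbf 1_C: C\text{ a class}\}$ be the affine hull of $M$, and put
$$M'=\{z\in M:\operatorname{osc}(z-p)\le2\}.$$
Lemma 6 gives $h\le\varepsilon$ at the integer points of $M'$. By (F2) and convexity, $h\le\varepsilon$ on all of $M'$.

By (F1), each difference between two classes still has a range of length at least two on $M'$. Moreover, $M'$ consists exactly of the points of $F$ at which all these differences lie in their ranges.

For a class $C$, the set $\{z\in M':z_C=p_C\}$ is an integral polytope closed under $\wedge$. Let $v^C$ be its least element. It is integral, and it maximizes $z_i-z_j$ over $M'$ simultaneously for all $i\in C$ and $j\notin C$. Consequently,
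$$v^C-t\mathbf 1_C\in M'\qquad(0\le t\le2). \tag{6}$$
Let $\bar v$ be the average of the points $v^C$. At $\bar v$, each difference between classes is at distance at least $2/q$ from both ends of its range. Hence
$$z\in F,\ \ \operatorname{osc}(z-\bar v)\le2/q\quad\Longrightarrow\quad z\in M'. \tag{7}$$

*Step 1: $h\ge-2q\varepsilon$ on $M'$.* Suppose that $u$ and $u'=u+t\mathbf 1_C$ both lie in $M'$, with $0\le t\le1$. Let $v$ be the translate of $v^C$ along $\mathbf 1$ that agrees with $u'$ on $C$. Then $v\le u'$, so $u\vee v=u'$ and $u\wedge v=v-t\mathbf 1_C$. Convexity, (ii) and (6) give
$$h(v-t\mathbf 1_C)\ge2h(v-\mathbf 1_C)-h\bigl(v-(2-t)\mathbf 1_C\bigr)\ge-\varepsilon.$$
By submodularity,
$$h(u)\ge h(u')+h(v-t\mathbf 1_C)-h(v)\ge h(u')-2\varepsilon.$$

Now take a point of $M'$ whose classes have distinct fractional parts. By (7), such points are dense in $M'$. Round its classes up one at a time, in decreasing order of fractional part. By (F2), all intermediate points lie in $M'$. After at most $q$ moves we reach an integer point, where $h\ge0$. The claim follows by continuity.

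*Step 2: $h\ge-4q^3\varepsilon$ on $F$.* Suppose first that $z\in F$ and $\operatorname{osc}(z-p)\le k$. Then $\operatorname{osc}(z-\bar v)\le q+1$, so by (7) the point $z'=\bar v-(z-\bar v)/q^2$ lies in $M'$. By convexity and Step 1,
$$h(z)\ge(1+q^2)h(\bar v)-q^2h(z')\ge-(2q+2q^3+q^2)\varepsilon\ge-3q^3\varepsilon.$$

For a general $z\in F$, suppose that two consecutive values $\beta<\beta'$ among the coordinates of $z-p$ differ by at least one. Put $t=\lfloor\beta'-\beta\rfloor$ and $U=\{i:z_i-p_i\ge\beta'\}$, which is a union of classes. Apply (3) to $p$ and $z$ with the contraction $\varphi(\sigma)=\min\{(\sigma-\beta)^+,t\}$. We obtain
$$h(z)\ge h(z-t\mathbf 1_U)+h(p+t\mathbf 1_U)-h(p)\ge h(z-t\mathbf 1_U)-\varepsilon .$$
Replacing $z$ by $z-t\mathbf 1_U\in F$ makes this gap smaller than one and leaves the other gaps unchanged. After at most $k$ replacements we are in the first case, which proves the claim.

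*Step 3: points outside $F$.* Put $\varepsilon_1=4q^3\varepsilon$. By Step 2 and the separation theorem, there is a row vector $a$ with $a\mathbf 1_C=0$ for every class $C$ and
$$h(z)\ge-\varepsilon_1+a(z-p)\qquad(z\in\mathbb R^K). \tag{8}$$

Fix a class $C$, and put $u=v^C-\mathbf 1_C$. By (6), no constraint of $Q$ between $C$ and its complement is tight at $u$. For $U\subseteq C$, let $\delta(U)$ be the set of pairs $(i,j)\in\mathcal A(M)$ with $i\in U$ and $j\notin U$. The integer point $u+\mathbf 1_U$ has oscillation at most $R$. It violates only the constraints of $Q$ in $\delta(U)$, each by exactly one. So (8) and Lemma 6 give
$$a\mathbf 1_U\le\varepsilon_1+\varepsilon+\sum_{e\in\delta(U)}\kappa_e. \tag{9}$$

Let $w=z-p$. Apply (9) to $U_t=\{i\in C:w_i\le t\}$, and integrate over $\min_Cw\le t\le\max_Cw$. The left side integrates to $-\sum_{i\in C}a_iw_i$. A pair $e=(i,j)\in\mathcal A(M)$ inside $C$ belongs to $\delta(U_t)$ for a set of $t$ of length $(w_j-w_i)^+=s_e(z)^+$. Since $C$ is connected, the length of the interval of integration is at most the sum of $|s_e(z)|$ over these pairs. Summing over the classes and using (8), we get
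$$-h(z)\le\varepsilon_1+\sum_{e\in\mathcal A(M)}(\varepsilon_1+\varepsilon+\kappa_e)|s_e(z)|.$$
Finally, $\varepsilon_1\le\Lambda\Gamma_l$ and $\varepsilon_1+\varepsilon+\kappa_e\le(4q^5+q^2+1)\kappa_e\le\Lambda\kappa_e$. □

At level $J$ we have $Q=\mathbb R^K$, which is wide. Lemma 7 therefore gives
$$-h\le\Lambda\Gamma_J\quad\text{on }\mathbb R^K. \tag{10}$$

### 3.5 Reaching a wide face

Let $\tau$ be the last time of block $2k$. For $l<J$, put
$$Y_l=\min\bigl\{(-h(Z_\tau)-\Lambda\Gamma_l)^+,\ \Lambda\Gamma_{l+1}\bigr\}.$$

**Lemma 8.** *For every $l<J$, we have $\mathbb E\,Y_l\le50q^{11}\,\mathbb E\,\Phi(Z_\tau)$.*

*Proof.* We use the notation of level $l$. When no argument is shown, $s_e$ is evaluated at $Z_\tau$. By (5),
$$\Delta:=\sum_{e\in\mathcal A}\kappa_e\,\mathbb E\,s_e^-\le2q^3\,\mathbb E\,\Phi(Z_\tau). \tag{11}$$

We follow the martingale through $k$ stages and construct random faces $Q=M_0\supseteq M_1\supseteq\cdots$. Stage $\nu$ uses two blocks.

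- *Block $2\nu-1$.* If $M_{\nu-1}$ is wide, put $M_\nu=M_{\nu-1}$. Otherwise choose, by a fixed rule, a pair $e^*$ whose range on $M_{\nu-1}$ is an interval $[\alpha,\alpha+1]$. At the time $t$ of this block prescribed for $e^*$, the point $Z_t$ satisfies either $z(e^*)\le\alpha$ or $z(e^*)\ge\alpha+1$. Write the satisfied inequality as $\sigma(z)\le0$, and put $M_\nu=\{z\in M_{\nu-1}:\sigma(z)\le0\}$.
- *Block $2\nu$.* For each $e\in\mathcal A(M_\nu)$, let $t_e$ be the time of this block prescribed for $e$, so that $s_e(Z_{t_e})$ is an integer. If $s_e(Z_{t_e})\ge1$ for some such $e$, the construction *fails* and stops.

Let $\Omega_\nu$ be the event that stages $1,\dots,\nu$ do not fail, with $\Omega_0$ the whole space. Every $M_\nu$ is a nonempty face of $Q$. By induction and (F1), it contains an integer point of oscillation at most $\nu$. Each stage that starts from a face that is not wide lowers the dimension, and every face contains a line parallel to $\mathbf 1$. Hence $M_k$ is wide on $\Omega_k$.

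We first show that, for $1\le\nu\le k$,
$$\mathbb E\Bigl[1_{\Omega_\nu}\sum_{e\in\mathcal A(M_\nu)}\kappa_es_e^+\Bigr]\le\Delta. \tag{12}$$
Fix $e\in\mathcal A$. Let $G_e$ be the event that $\Omega_{\nu-1}$ occurs, $e\in\mathcal A(M_\nu)$, and $s_e(Z_{t_e})\le0$. It is determined by time $t_e$, so $\mathbb E[1_{G_e}s_e]\le0$. Thus $\mathbb E[1_{G_e}s_e^+]\le\mathbb E\,s_e^-$. Since $G_e$ contains $\Omega_\nu\cap\{e\in\mathcal A(M_\nu)\}$, inequality (12) follows.

Next we bound the probability of failing at stage $\nu$. On $\Omega_{\nu-1}$, define
$$\omega=\sum_{f\in\mathcal A}s_f^-+\sum_{f\in\mathcal A(M_{\nu-1})}s_f^+,$$
omitting the second sum if $\nu=1$. By (5) and (12),
$$\mathbb E[1_{\Omega_{\nu-1}}\omega]\le2\Delta/\Gamma_{l+1}. \tag{13}$$

Partition $\Omega_{\nu-1}$ into events $G$ on which $M_{\nu-1}$ and $M_\nu$ are fixed. On such an event, $M_\nu$ is defined by the following bounds on differences:

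- $-s_f(z)\le0$ for $f\in\mathcal A$;
- $s_f(z)\le0$ for $f\in\mathcal A(M_{\nu-1})$, if $\nu>1$;
- $\sigma(z)\le0$, if this inequality was introduced.

In the last case $G$ is determined by time $t$, so $\mathbb E[1_G\,\sigma(Z_\tau)]=\mathbb E[1_G\,\sigma(Z_t)]\le0$.

Let $e\in\mathcal A(M_\nu)$. The bound $s_e(z)\le0$ is implied by this consistent system. By shortest-path duality, $s_e(z)$ is at most the sum of some of the listed left-hand sides, each used at most once, identically in $z$. Therefore $\mathbb E[1_Gs_e]\le\mathbb E[1_G\omega]$, and
$$\Pr\bigl(G\cap\{s_e(Z_{t_e})\ge1\}\bigr)\le\mathbb E[1_Gs_e^+]=\mathbb E[1_Gs_e]+\mathbb E[1_Gs_e^-]\le2\,\mathbb E[1_G\omega].$$
Summing over $e$, $G$ and $\nu$, and using (13), we see that the construction fails with probability at most $4q^3\Delta/\Gamma_{l+1}$.

On failure we use $Y_l\le\Lambda\Gamma_{l+1}$. On $\Omega_k$, Lemma 7 gives $Y_l\le\Lambda\sum_{e\in\mathcal A(M_k)}\kappa_e|s_e|$. By (12), this contributes at most $2\Lambda\Delta$ to the expectation. Hence
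$$\mathbb E\,Y_l\le(4q^3+2)\Lambda\Delta\le25q^8\Delta,$$
and (11) completes the proof. □

*Proof of Theorem 1.* By (10), we have $-h(Z_\tau)\le\sum_{l<J}Y_l$. Since $J\le2q^3$, Lemma 8 yields
$$\mathbb E\,h(Z_\tau)\ge-100q^{14}\,\mathbb E\,\Phi(Z_\tau).$$

After time $\tau$ there remain $\lceil21q\ln q\rceil$ blocks. Lemma 5 applies to each of them by Lemma 6, and $\mathbb E\,\Phi(Z_t)$ is nondecreasing in $t$. With $\eta=(1-1/q)^{\lceil21q\ln q\rceil}\le q^{-21}$, we obtain
$$\mathbb E\,h(Z_L)\ge\eta\,\mathbb E\,h(Z_\tau)+(1-\eta)\,\mathbb E\,\Phi(Z_\tau)\ge\bigl(1-101q^{14}\eta\bigr)\,\mathbb E\,\Phi(Z_\tau).$$
The right side is nonnegative because $q^7\ge128$. This proves (4), so the final polyhedron is contained in $\operatorname{conv}(X)$. The reverse inclusion follows from Lemma 3.

Each step adds only split cuts, and the split closure is monotone under inclusion. Hence the $L$-th split closure of $P$ is contained in the final polyhedron, and so equals $\operatorname{conv}(X)$. □
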